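\documentclass{amsart}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newlist{listi}{enumerate}{1}
\setlist[listi]{label={\upshape(\roman*)},leftmargin=*,widest=iii,nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\VIP}{VIP}
\DeclareMathOperator{\ran}{ran}
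\DeclareMathOperator{\inte}{int}

\title[Exact range of convergence of circumcentered direct methods]
{On the exact range of convergence of circumcentered direct methods for monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Behling, Bello-Cruz, Iusem, Liu and Santos introduced two direct methods with circumcentered approximate projections. They proved optimality of cluster points for paramonotone coercive operators, and ergodic convergence for monotone operators by means of a Slater point and an inner loop. We determine exactly when the iterates themselves approach the solution set. With no constraint qualification, the cluster points of all bounded runs are solutions if and only if the feasible set contains no two-dimensional disk on which the problem is a uniform rotation. Suppose further that the operator is monotone or locally Lipschitz on the whole space, that the constraints have a H\"older error bound with exponent $\gamma$, and that the stepsizes satisfy $\sum\beta_k^{2/(2-\gamma)}<\infty$. Then every bounded run is asymptotic to a rigid rotation about one solution, and it converges if there is no such disk. No inner loop is needed. This covers Slater's condition with the original stepsizes, and arbitrary convex analytic constraints with harmonic stepsizes. The stepsize condition is sharp for every $\gamma<1$.
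\end{abstract}

\maketitle

\section{Introduction}

\subsection{Variational inequalities}
Consider closed convex sets $C_1,\dots,C_m\subset\re^n$ with nonempty intersection $C$, and a continuous map $F:\re^n\to\re^n$. A solution of the variational inequality $\VIP(F,C)$ is a point $x^*\in C$ with
\[
\scal{F(x^*)}{x-x^*}\ge0\qquad\text{for all }x\in C .
\]
Equivalently, $0\in F(x^*)+N_C(x^*)$, where $N_C$ is the normal cone. We write $\SOL$ for the solution set and $P_Y$ for the projection onto a closed convex set $Y$. Recall that $F$ is \emph{monotone} on a set if $\scal{F(x)-F(y)}{x-y}\ge0$ there. It is \emph{paramonotone} if, in addition, equality forces $F(x)=F(y)$.

\subsection{Gradient-type methods with approximate projections}
Fukushima \cite{Fuk} replaced $C$ in the iteration $x^{k+1}=P_C(x^k-\alpha_kF(x^k))$ by a halfspace containing it. Bello Cruz and Iusem developed this idea for paramonotone operators \cite{BI10,BI15} and, with averaging, for monotone ones \cite{BI12}. Behling, Bello-Cruz, Iusem, Liu and Santos \cite{BBILS} combine approximations of all the sets $C_i$ by a circumcenter. For stepsizes in $\ell_2\setminus\ell_1$ and solvable problems, their two main results are as follows.
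\begin{listi}
\item If $F$ is paramonotone and coercive, and the approximate projections have a contraction property, then all cluster points of their first method are solutions \cite[Theorem~3.5]{BBILS}.
\item If $F$ is monotone and a Slater point is known, then the weighted averages of their second method, which has an inner feasibility loop, converge to a solution \cite[Theorem~4.6]{BBILS}.
\end{listi}
The proof of (ii) applies monotonicity at infeasible points, so we read its hypothesis as monotonicity on $\re^n$. The authors ask for nonergodic convergence of the second method. They also report that the first method converges on test problems that are not paramonotone, which their theory does not explain.

The rotation of the plane shows that monotonicity alone cannot suffice; see also \cite{YJSY} for the failure of single-step primal methods. One response is to study averages \cite{CN,ZHM}. Another is to change the iteration, by a Tikhonov term \cite{IJT} or by Haugazeau cuts and an oracle for the Minty gap \cite{DM}. For unmodified iterations, the conditions we know of are only sufficient. They include paramonotonicity, weak sharpness \cite{IJT} and demipositivity \cite{Bruck,BH}. They are usually combined with regularity of the constraints; an exception is the hybrid steepest descent theory of \cite{YO}, which needs more than monotonicity.

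\subsection{Circumcenters and separating operators}
A \emph{separating operator} for $C_i$ assigns to each $w\in\re^n$ a closed convex set $S_i(w)\supset C_i$, in such a way that $w^j\to w$ and $\dist(w^j,S_i(w^j))\to0$ imply $w\in C_i$ \cite{AAB}. These are conditions (i)--(iii) of \cite[Definition~1.4]{BBILS}. We do not impose the contraction condition (iv) used there. Fix such operators and put
\[
h(w)=\max_i\dist(w,S_i(w)).
\]
Given $w,z\in\re^n$, let $v_i=z-P_{S_i(w)}(z)$. The circumcentered-reflection step \cite{BBS}, taken in the product space, has the closed form
\begin{equation}\label{eq:T}
T_w(z)=z-\frac{\sum_i\|v_i\|^2}{\|\sum_iv_i\|^2}\sum_iv_i ,
\end{equation}
with $T_w(z)=z$ if all the $v_i$ vanish.

One may take $S_i(w)=C_i$. The main example, which we call the \emph{sublevel setting}, is
\[
C_i=\{x:g_i(x)\le0\},\qquad S_i(w)=\{x:g_i(w)+\scal{u_i(w)}{x-w}\le0\},
\]
where $g_i:\re^n\to\re$ is convex and $u_i(w)\in\partial g_i(w)$. In this setting we write $g=\max_ig_i$ and $g^+=\max\{g,0\}$, so that
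\begin{equation}\label{eq:gh}
g^+(w)\le h(w)\max_i\|u_i(w)\| .
\end{equation}
\emph{Slater's condition} means that $g$ is negative somewhere.

\subsection{Our contributions and assumptions}
We leave both methods of \cite{BBILS} unchanged and show that a single configuration decides their behavior.

\begin{definition}\label{def:disk}
A \emph{rotation disk} for $\VIP(F,C)$ is a set $D=\{c+\xi a+\zeta b:\xi^2+\zeta^2\le1\}\subset C$, with $a\perp b$ and $\|a\|=\|b\|>0$, such that for some $\omega>0$
\begin{equation}\label{eq:disk}
\omega(\xi b-\zeta a)\in F(x)+N_C(x)\qquad\text{for all }x=c+\xi a+\zeta b\in D .
\end{equation}
\end{definition}

The center $c$ of such a disk is a solution. Our results are the following.
\begin{listi}
\item The cluster points of all bounded runs are solutions \emph{if and only if} there is no rotation disk (Theorem~\ref{thm:iff}). This replaces paramonotonicity in \cite[Theorem~3.5]{BBILS} by the weakest possible condition on a monotone problem, and it needs no constraint qualification. For smooth constraints, coercivity can be dropped if $C$ is bounded, or if Slater's condition holds and $F$ is monotone on $\re^n$ (Proposition~\ref{prop:bounded}).
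\item Under an error bound, every bounded run satisfies
\[
x^k=x^*+e^{-t_kA}v+o(1),
\]
where $x^*\in\SOL$, $A$ is skew-symmetric and $t_k$ is the accumulated stepsize. If there is no rotation disk, then $v=0$ (Theorem~\ref{thm:main}). This settles the nonergodic question of \cite{BBILS} for the method as it stands. Averaging the formula gives the convergence statement of \cite[Theorem~4.6]{BBILS}, but the formula needs neither the inner loop nor a Slater point.
\item The stepsize condition in (ii) is sharp, even for constant $F$ and even for the averages (Proposition~\ref{prop:sharp}).
\item For affine operators on intersections of ellipsoids, the class in which convergence without paramonotonicity was observed in \cite{BBILS}, the criterion reduces to an explicit test (Corollary~\ref{cor:ell}).
\end{listi}

The proofs compare the iterates with the flow of $F+N_C$. That a contraction semigroup acts by affine isometries on the convex hull of a limit set is due to Dafermos and Slemrod \cite{DS}. Holding and Lestas \cite{HL} give a related description for saddle-point flows. Comparing discrete schemes with the flow is classical \cite{PS}, and Bianchi and Hachem \cite{BH} do so for random projections under linear regularity. Our stepsize condition is analogous to the summability conditions for penalty schemes in \cite{ACP}. The estimate that we add is Lemma~\ref{lem:key}, which makes the comparison for infeasible circumcenter steps with no regularity of the constraints.

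The next two assumptions are in force throughout.

\begin{assumption}\label{as:F}
$F$ is continuous on $\re^n$ and monotone on $C$, and $\SOL\ne\emptyset$.
\end{assumption}

\begin{assumption}\label{as:beta}
The stepsizes satisfy $0<\beta_k\le1$, $\beta_k\to0$ and $\sum_k\beta_k=\infty$.
\end{assumption}

The bound $\beta_k\le1$ can always be arranged by discarding finitely many iterations. The last assumption is imposed only where stated.

\begin{assumption}\label{as:EB}
$F$ is monotone on $\re^n$ or locally Lipschitz on $\re^n$. For every ball $B$ there are $\kappa>0$ and $\gamma\in(0,1]$ such that
\begin{gather}
\dist(x,C)\le\kappa\,h(x)^\gamma\qquad\text{for all }x\in B,\label{eq:EB}\\
\sum_k\beta_k^{2/(2-\gamma)}<\infty .\label{eq:sum}
\end{gather}
\end{assumption}

All balls are closed. The letter $\kappa$ denotes positive constants that may change from line to line.

\section{Preliminaries}

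We first record the only properties of the circumcenter that we use.

\begin{proposition}\label{prop:T}
The point $T_w(z)$ is well defined. With $\rho=\|T_w(z)-z\|$, we have
\begin{listi}
\item $\|T_w(z)-y\|^2\le\|z-y\|^2-\rho^2$ for all $y\in C$;
\item $h(w)\le\sqrt m\,\rho+\|z-w\|$.
\end{listi}
\end{proposition}
\begin{proof}
Put $s=\sum_iv_i$ and $\sigma=\sum_i\|v_i\|^2$. The case $\sigma=0$ is trivial, so let $\sigma>0$. For $y\in C\subset S_i(w)$, the projection inequality gives $\scal{v_i}{z-y}\ge\|v_i\|^2$. Hence $\scal{s}{z-y}\ge\sigma$, so $s\ne0$ and $\rho=\sigma/\|s\|$. Expanding the square gives (i). Since $\|s\|\le\sqrt{m\sigma}$, we have $\dist(z,S_i(w))=\|v_i\|\le\sqrt\sigma\le\sqrt m\rho$, which gives (ii).
\end{proof}

\begin{proposition}\label{prop:EB}
In the sublevel setting, \eqref{eq:EB} holds on every ball with $\gamma=1$ if Slater's condition holds or all the $g_i$ are affine. It holds on every ball with some $\gamma\in(0,1]$ if all the $g_i$ are real-analytic.
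\end{proposition}
\begin{proof}
For the bound $\dist(x,C)\le\kappa g^+(x)^\gamma$ on bounded sets, see \cite[Lemma~2.18]{BBILS}, \cite{Hof} and \cite{LP}, respectively. Now use \eqref{eq:gh} and the local boundedness of subgradients.
\end{proof}

\begin{proposition}\label{prop:flow}
The operator $F+N_C$ is maximal monotone, so its graph is closed and $\SOL$ is closed and convex. For each $y\in C$ there is a unique Lipschitz curve $u:[0,\infty)\to C$ with $u(0)=y$ and
\[
-u'(t)\in F(u(t))+N_C(u(t))\qquad\text{for almost every }t .
\]
It satisfies $\|u'(t)\|\le\|F(y)\|$ almost everywhere. The maps $\Phi_t:y\mapsto u(t)$ form a semigroup of nonexpansive maps of $C$, whose set of common fixed points is $\SOL$.
\end{proposition}
\begin{proof}
See \cite[Theorem~3]{Rock} and \cite[Th\'eor\`eme~3.1]{Brezis}.
\end{proof}

If a ball $B$ is centered at a solution, then $\Phi_t(B\cap C)\subset B\cap C$ and $P_C(B)\subset B\cap C$. By uniqueness, the flow turns a rotation disk about its center with angular speed $\omega$. Items (i)--(iii) below are a finite-dimensional form of the rigidity found in \cite{DS}; we include a proof.

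\begin{proposition}\label{prop:K}
Let $B$ be a ball centered at $p\in\SOL$, and let $K=\bigcap_{t\ge0}\Phi_t(B\cap C)$.
\begin{listi}
\item $K$ is compact and convex, contains $\SOL\cap B$, and satisfies $\Phi_t(K)=K$. Moreover, $\dist(\Phi_ty,K)\to0$ as $t\to\infty$, uniformly in $y\in B\cap C$.
\item There is a skew-symmetric matrix $A$ such that, for all $y\in K$,
\[
\Phi_ty=p+e^{-tA}(y-p)\qquad\text{and}\qquad A(y-p)\in F(y)+N_C(y).
\]
\item For $y\in K$, put $x^*=P_{\SOL}(y)$ and $v=y-x^*$. Then $v\in\ran A$, $\Phi_ty=x^*+e^{-tA}v$ and $P_{\SOL}(\Phi_ty)=x^*$. The integrals $\int_s^te^{-\tau A}v\,d\tau$ are bounded uniformly in $s$, $t$ and $y$.
\item If there is no rotation disk, then $K\subset\SOL$.
\end{listi}
\end{proposition}
\begin{proof}
(i) The sets $B_t=\Phi_t(B\cap C)$ are compact, decrease with $t$ and contain $\SOL\cap B$. This gives compactness, uniform attraction and $\Phi_s(K)\subset K$. For $x\in K$, the sets $\{y\in B_t:\Phi_sy=x\}$ are nonempty, compact and decreasing in $t$. Hence $\Phi_s(K)=K$.

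A nonexpansive map of a compact metric space onto itself is an isometry \cite[Theorem~1.6.15]{BBI}, so each $\Phi_t$ is an isometry of $K$. Let $x,y\in K$ and $\lambda\in[0,1]$. Choose $x',y'\in K$ with $\Phi_tx'=x$ and $\Phi_ty'=y$. The point $\Phi_t(\lambda x'+(1-\lambda)y')$ is within $(1-\lambda)\|x-y\|$ of $x$ and within $\lambda\|x-y\|$ of $y$. It therefore equals $\lambda x+(1-\lambda)y$. This point thus lies in every $B_t$, and $K$ is convex.

(ii) An isometry of $K$ that fixes $p$ preserves the inner products of the vectors $y-p$. It therefore extends uniquely to an orthogonal map of $\operatorname{span}(K-p)$. These extensions form a continuous semigroup, so they equal $e^{-tA}$ with $A$ skew-symmetric. Extend $A$ by zero on the orthogonal complement. The inclusion holds at $\Phi_ty$ for almost every $t$, and hence at $y$ because the graph is closed.

(iii) Write $y-p=v_0+v$ with $v_0\in\ker A$ and $v\in\ran A$, and put $x^*=p+v_0$. Then $\Phi_ty=x^*+e^{-tA}v$. The integrals have norm at most $2\|A^\dagger\|\|v\|$, where $A^\dagger$ is the pseudoinverse. So $x^*$ is the limit of the time averages of $\Phi_ty$ and lies in $K$. It is fixed by the flow, so $x^*\in\SOL$. Any $x\in\SOL\cap B$ is a fixed point in $K$, so $x-x^*\in\ker A$ and
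\[
\|\Phi_ty-x\|^2=\|v\|^2+\|x^*-x\|^2 .
\]
Since $P_{\SOL}(B)\subset B$, this shows that $P_{\SOL}(\Phi_ty)=x^*$ for all $t\ge0$.

(iv) Let $y\in K\setminus\SOL$, so that $v\ne0$. Write $v=\sum_jv_j$, where the $v_j$ are eigenvectors of $A^2$ with distinct eigenvalues $-\omega_j^2$ and $\omega_j>0$. Then
\[
\Phi_ty=x^*+\sum_j\bigl(\cos(\omega_jt)\,v_j-\sin(\omega_jt)\,Av_j/\omega_j\bigr).
\]
The time averages of $\Phi_ty$ with the nonnegative weight $1+\cos(\omega_1t)$ tend to $x^*+v_1/2$, so this point lies in $K$. Put $a=v_1/2$ and $b=Aa/\omega_1$. Then $a\perp b$, $\|a\|=\|b\|$ and $Ab=-\omega_1a$. The orbit of $x^*+a$ is a circle in $K$. By (i) and (ii), its convex hull is a rotation disk.
\end{proof}

\section{The circumcenter method without constraint qualifications}

\subsection{The algorithm}
We treat both methods of \cite{BBILS} at once, omitting their stopping tests.

\begin{algorithm}[H]
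\caption{Circumcentered direct method}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} take any $x^0\in\re^n$.
\For{$k=0,1,2,\dots$}
\State Set $\alpha_k=\beta_k/\max\{1,\|F(x^k)\|\}$ and $z^k=x^k-\alpha_kF(x^k)$.
\State Take $w^k\in\{x^k,z^k\}$ and compute $T_{w^k}(z^k)$.
\State Optionally, apply finitely many further steps \eqref{eq:T}. Call the result $x^{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} is any sequence $\{x^k\}$ generated in this way. Without the optional steps, this is Algorithm~1 of \cite{BBILS}; both choices of $w^k$ occur in that paper. The sequence $\{\tilde y^k\}$ of its Algorithm~2 is also a run. There the optional steps are the inner loop, which enforces $\dist(x^k,C)\le\theta\beta_k$ for a fixed $\theta$.

We use the notation
\[
\rho_k=\|T_{w^k}(z^k)-z^k\|,\qquad d_k=\dist(x^k,C),\qquad t_k=\sum_{j<k}\alpha_j,\qquad
\bar x^{l,k}=\frac{1}{t_k-t_l}\sum_{j=l}^{k-1}\alpha_jx^j .
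\]
The ergodic sequence of \cite{BBILS} is $\{\bar x^{0,k}\}$. Since $\|z^k-x^k\|\le\beta_k$, Proposition~\ref{prop:T} gives, for all $y\in C$,
\begin{align}
\|x^{k+1}-y\|^2&\le\|z^k-y\|^2-\rho_k^2\label{eq:fejer}\\
&\le\|x^k-y\|^2-2\alpha_k\scal{F(x^k)}{x^k-y}+\beta_k^2-\rho_k^2,\label{eq:basic}\\
h(w^k)&\le\sqrt m\,\rho_k+\beta_k.\label{eq:h}
\end{align}

\subsection{Convergence analysis}
The analysis in \cite{BBILS} measures the distance from $x^k$ to a fixed feasible point. We let that point move with the flow.

\begin{lemma}\label{lem:key}
Let $B$ be a ball centered at a solution. There is a function $e_B:(0,1]\to[0,\infty)$, independent of the stepsizes and of the run, such that $e_B(\beta)/\beta\to0$ as $\beta\to0$ and the following holds. If $l<k$, $x^l,\dots,x^{k-1}\in B$ and $y\in B\cap C$, then
\begin{equation}\label{eq:key}
\|x^k-\Phi_{t_k-t_l}y\|^2+\frac12\sum_{j=l}^{k-1}\rho_j^2\le\|x^l-y\|^2+\sum_{j=l}^{k-1}e_B(\beta_j).
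\end{equation}
Under Assumption~\ref{as:EB}, $\sum_ke_B(\beta_k)<\infty$.
\end{lemma}
\begin{proof}
Let $\Lambda\ge1$ bound $\|F\|$ on $B$, and define
\begin{align*}
\mu(s)&=\sup\{\scal{F(x)-F(y)}{y-x}:\ x\in B,\ y\in B\cap C,\ \dist(x,C)\le s\},\\
\varphi(s)&=\sup\{\dist(w,C):\ \dist(w,B)\le1,\ h(w)\le s\}.
\end{align*}
Both functions are nonnegative, nondecreasing and bounded. The expression defining $\mu$ is uniformly continuous on $B\times B$, and it becomes nonpositive when $x$ is replaced by $P_C(x)$. Hence $\mu(s)\to0$ as $s\to0$. Compactness and the definition of a separating operator give $\varphi(s)\to0$ as $s\to0$. By \eqref{eq:h}, whenever $x^j\in B$,
\begin{equation}\label{eq:d}
d_j\le\beta_j+\varphi(\sqrt m\rho_j+\beta_j).
\end{equation}

By the semigroup property, it suffices to prove \eqref{eq:key} for one step, from $j$ to $j+1$. Put $u(s)=\Phi_sy$ and $z(s)=x^j-sF(x^j)$. For almost every $s$ we have $-u'=F(u)+\nu$ with $\nu\in N_C(u)$, $\|u'\|\le\Lambda$ and $\|\nu\|\le2\Lambda$. Since $\scal{\nu}{P_C(x^j)-u}\le0$,
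\begin{align*}
\frac12\frac{d}{ds}\|z(s)-u(s)\|^2
&=\scal{F(x^j)-F(u)}{u-x^j}+\scal{\nu}{x^j-u}+s\scal{F(x^j)+u'}{F(x^j)}\\
&\le\mu(d_j)+2\Lambda d_j+2\Lambda^2s .
\end{align*}
Put $\psi(s)=2\mu(s)+4\Lambda s$. Integrate over $[0,\alpha_j]$, recall that $\alpha_j\le\beta_j$, and apply \eqref{eq:fejer} at the feasible point $u(\alpha_j)$. This yields
\[
\|x^{j+1}-\Phi_{\alpha_j}y\|^2\le\|x^j-y\|^2+\beta_j\psi(d_j)+2\Lambda^2\beta_j^2-\rho_j^2 .
\]
By \eqref{eq:d}, inequality \eqref{eq:key} holds with
\[
e_B(\beta)=2\Lambda^2\beta^2+\sup_{\rho\ge0}\Bigl\{\beta\,\psi\bigl(\beta+\varphi(\sqrt m\rho+\beta)\bigr)-\tfrac12\rho^2\Bigr\}.
\]
The values of $\psi$ occurring here are bounded, so only $\rho\le\kappa\sqrt\beta$ matters in the supremum. Hence $e_B(\beta)=o(\beta)$.

Now let Assumption~\ref{as:EB} hold. If $F$ is monotone on $\re^n$, then $\mu=0$. If $F$ is locally Lipschitz, the comparison with $P_C(x)$ gives $\mu(s)\le\kappa s$. Also $\varphi(s)\le\kappa s^\gamma$, where $\gamma$ is the exponent for the ball $\{w:\dist(w,B)\le1\}$. Therefore
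\[
e_B(\beta)\le\kappa\beta^{1+\gamma}+\sup_{\rho\ge0}\bigl(\kappa\beta\rho^\gamma-\tfrac12\rho^2\bigr)=O\bigl(\beta^{2/(2-\gamma)}\bigr),
\]
because $1+\gamma\ge2/(2-\gamma)$. The last claim follows from \eqref{eq:sum}.
\end{proof}

\begin{lemma}\label{lem:attract}
Let a run be contained in a ball $B$ centered at $p\in\SOL$, and let $K$ be as in Proposition~\ref{prop:K}. Then $t_k\to\infty$, and
\begin{listi}
\item $d_k\to0$;
\item $\dist(x^k,K)\to0$;
\item $\dist(\bar x^{l,k},\SOL)\to0$ as $t_k-t_l\to\infty$, uniformly in $l$.
\end{listi}
\end{lemma}
\begin{proof}
With $\Lambda$ as above, $\alpha_k\ge\beta_k/\Lambda$. Hence $t_k\to\infty$ and $e_B(\beta_k)=o(\alpha_k)$.

(i) Let $R$ be the radius of $B$ and fix an integer $N\ge1$. For large $k$, apply \eqref{eq:key} from $k-N$ to $k$ with $y=p$. It gives an index $l\in[k-N,k-1]$ with $\rho_l\le\varepsilon_N:=\sqrt{2(R^2+1)/N}$. Applying \eqref{eq:key} from $l$ to $k$ with $y=P_C(x^l)$ gives $d_k^2\le d_l^2+o(1)$. By \eqref{eq:d}, $\limsup_kd_k\le\varphi(2\sqrt m\,\varepsilon_N)$. Let $N\to\infty$.

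(ii) Fix $\tau\ge1$, and call $[l,k]$ a \emph{block} if $\tau\le t_k-t_l\le\tau+1$. The sum of the $e_B(\beta_j)$ over a block tends to $0$ as $l\to\infty$. Since $\alpha_j\le1$, every large $k$ ends a block, and its left end $l$ tends to infinity with $k$. By (i) and \eqref{eq:key}, $\|x^k-\Phi_{t_k-t_l}P_C(x^l)\|\to0$. Thus
\[
\limsup_k\dist(x^k,K)\le\sup\{\dist(\Phi_ty,K):t\ge\tau,\ y\in B\cap C\}.
\]
The right side tends to $0$ as $\tau\to\infty$, by Proposition~\ref{prop:K}(i).

(iii) For a block $[l,k]$, put $y=P_K(x^l)$. By (ii) and \eqref{eq:key}, $\max_{l\le j\le k}\|x^j-\Phi_{t_j-t_l}y\|\to0$ as $l\to\infty$. The curve $\Phi_ty$ is $\Lambda$-Lipschitz and $\alpha_j\to0$, so $\bar x^{l,k}$ differs by $o(1)$ from the average of $\Phi_ty$ over $[0,t_k-t_l]$. By Proposition~\ref{prop:K}(iii), there is $l_0$ such that $\dist(\bar x^{l,k},\SOL)\le\kappa/\tau$ for all blocks with $l\ge l_0$, where $\kappa$ does not depend on $\tau$. An arbitrary window $[l,k]$ splits into such blocks and two pieces of total duration at most $t_{l_0}+\tau$. As $\dist(\cdot,\SOL)$ is convex,
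\[
\dist(\bar x^{l,k},\SOL)\le\frac\kappa\tau+\frac{R(t_{l_0}+\tau)}{t_k-t_l}.
\]
Since $\tau$ is arbitrary, (iii) follows.
\end{proof}

The same inequality shows that a rotation disk traps the method.

\begin{lemma}\label{lem:trap}
Let $D$ be a rotation disk with center $c$ and radius $r$, and let $B$ be the ball with center $c$ and radius $2r$. Suppose that $\sum_ke_B(\beta_k)\le r^2/8$ and that $x^0$ is within $r/4$ of the rim of $D$. Then $x^k\in B$ and $\dist(x^k,\SOL)\ge r/2$ for all $k$.
\end{lemma}
\begin{proof}
Take $y$ on the rim with $\|x^0-y\|\le r/4$. By induction, \eqref{eq:key} gives $\|x^k-\Phi_{t_k}y\|\le r/2$, and hence $x^k\in B$. For $x\in\SOL$, the function $t\mapsto\|\Phi_ty-x\|^2$ is nonincreasing and periodic. It is therefore constant, equal to its mean $r^2+\|c-x\|^2$. So the rim is at distance $r$ from $\SOL$.
\end{proof}

\begin{theorem}\label{thm:iff}
Under Assumption~\ref{as:F}, the following statements are equivalent.
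\begin{listi}
\item $\VIP(F,C)$ has no rotation disk.
\item For all stepsizes satisfying Assumption~\ref{as:beta}, all cluster points of every bounded run are solutions.
\item For all square-summable stepsizes satisfying Assumption~\ref{as:beta}, every bounded run has a cluster point that is a solution.
\end{listi}
Whether or not they hold, all cluster points of the averages $\{\bar x^{0,k}\}$ of a bounded run are solutions.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:attract}(ii) and Proposition~\ref{prop:K}(iv) show that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that there is a rotation disk, and take $r$ and $B$ as in Lemma~\ref{lem:trap}. Since $e_B(\beta)=o(\beta)$, there are integers $n_i\ge2^i$ with $n_ie_B(1/n_i)\le2^{-i}r^2/8$ for $i\ge1$. Use the stepsize $1/n_1$ for $n_1$ iterations, then $1/n_2$ for $n_2$ iterations, and so on. Then $\sum\beta_k=\infty$, $\sum\beta_k^2\le1$ and $\sum e_B(\beta_k)\le r^2/8$. By Lemma~\ref{lem:trap}, (iii) fails, however the $w^k$ and the optional steps are chosen.

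The last assertion follows from Lemma~\ref{lem:attract}(iii).
\end{proof}

\subsection{Checking the hypotheses}
We give conditions for boundedness, and then conditions that exclude rotation disks. The first two cases below are those of \cite{BBILS}.

\begin{proposition}\label{prop:bounded}
A run is bounded in each of the following cases.
\begin{listi}
\item $\sum\beta_k^2<\infty$, and $F$ is coercive: for some $\hat z\in C$, $\scal{F(x)}{x-\hat z}\ge0$ outside a bounded set.
\item $\sum\beta_k^2<\infty$, $F$ is monotone on $\re^n$, and $d_k\le\theta\beta_k$ for all $k$.
\end{listi}
In the sublevel setting, suppose that each $g_i$ is Lipschitz or has a Lipschitz gradient. Then every run is also bounded in the following cases.
\begin{listi}[start=3]
\item $\sum\beta_k^2<\infty$, $F$ is monotone on $\re^n$, and Slater's condition holds.
\item $C$ is bounded.
\end{listi}
\end{proposition}
\begin{proof}
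(i) Take a ball about $\hat z$, of radius $R$, containing $x^0$ and the exceptional set. Summing \eqref{eq:basic} after the last visit to this ball gives $\|x^k-\hat z\|^2\le(R+1)^2+\sum_j\beta_j^2$.

For the other cases, fix $p\in\SOL$ and put $r_k=\|x^k-p\|$.

(ii) We have $\scal{F(x^k)}{x^k-p}\ge\scal{F(p)}{x^k-p}\ge-\|F(p)\|d_k$. By \eqref{eq:basic}, $r_{k+1}^2\le r_k^2+\kappa\beta_k^2$.

(iii) The point $p$ minimizes $\scal{F(p)}{\cdot}$ subject to $g\le0$. Slater's condition gives a multiplier $\lambda\ge0$ with
\begin{equation}\label{eq:mult}
\scal{F(p)}{x-p}+\lambda g(x)\ge0\qquad\text{for all }x\in\re^n .
\end{equation}
By monotonicity, $\scal{F(x^k)}{x^k-p}\ge-\lambda g^+(x^k)$. Subgradients grow at most linearly, so \eqref{eq:gh} and \eqref{eq:h} give
\begin{equation}\label{eq:gk}
g^+(x^k)\le\kappa(1+r_k)(\rho_k+\beta_k).
\end{equation}
Insert these bounds in \eqref{eq:basic} and maximize over $\rho_k$. We get $1+r_{k+1}^2\le(1+\kappa\beta_k^2)(1+r_k^2)$, so $\{r_k\}$ is bounded.

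(iv) Since $g$ is convex and $C$ is bounded, $g(w)\ge\kappa\|w\|$ for large $\|w\|$. If $\nabla g_i$ is $L$-Lipschitz and $u=\nabla g_i(w)$, then $g_i(w-u/L)\le g_i(w)-\|u\|^2/(2L)$. Bounding the left side below by an affine minorant of $g_i$ gives
\[
\|u_i(w)\|^2\le\kappa\bigl(1+\|w\|+g^+(w)\bigr).
\]
This is trivially true for Lipschitz $g_i$. By \eqref{eq:gh}, $h(w)^2\ge\kappa\|w\|$ for large $\|w\|$. By \eqref{eq:h}, there is $R\ge1$ such that $\rho_k^2\ge\kappa r_k$ whenever $r_k\ge R$. In that case $r_{k+1}^2\le r_k^2+(3\beta_k-\kappa)r_k$, which is at most $r_k^2$ for large $k$. Since $r_{k+1}\le r_k+1$ always, $\{r_k\}$ is bounded.
\end{proof}

\begin{remark}
Boundedness is not automatic, even under Slater's condition. Take $n=m=1$, $F\equiv-1$, $g(x)=\exp(e^x)-e$, $\beta_k=(k+1)^{-0.9}$, $w^k=z^k$ and no optional steps. Then $\rho_k\le e^{-x^k}$. For large $x^0$, induction gives $x^k\ge x^0+t_k/2\to\infty$.
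\end{remark}

\begin{proposition}\label{prop:nodisk}
There is no rotation disk in any of the following cases.
\begin{listi}
\item $F$ is paramonotone on $C$.
\item $F$ has no zero in $\inte C$, and the boundary of $C$ contains no two-dimensional disk.
\item $F$ is monotone and continuously differentiable on $\re^n$, and at some solution $p$ its Jacobian $J=J_F(p)$ satisfies $\scal{Ja}{b}=0$ for all $a,b\in\ker(J+J^\top)$.
\end{listi}
\end{proposition}
\begin{proof}
Let $D$ be a rotation disk and $E=\operatorname{span}\{a,b\}$. At points of the relative interior of $D$, normals to $C$ are orthogonal to $E$. At these points \eqref{eq:disk} gives
\begin{equation}\label{eq:PE}
P_EF(c+\xi a+\zeta b)=\omega(\xi b-\zeta a).
\end{equation}

(i) By \eqref{eq:PE}, two distinct such points $x,y$ satisfy $\scal{F(x)-F(y)}{x-y}=0$ and $F(x)\ne F(y)$.

(ii) If $c\in\inte C$, then $F(c)=0$. Otherwise a supporting hyperplane at $c$ contains $D$, so $D$ lies in the boundary of $C$.

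(iii) Take a ball centered at $p$ that contains $D$, with $K$ and $A$ as in Proposition~\ref{prop:K}. Since $\Phi_t(D)=D$, we have $D\subset K$, and $A(x-p)=\omega(\xi b-\zeta a)$ on $D$. By items (i) and (ii) of that proposition, $p+\lambda(D-p)$ is a rotation disk with the same $E$ and $\omega$ for every $\lambda\in(0,1]$. Differentiate \eqref{eq:PE} at the center of this disk and let $\lambda\to0$. We obtain $P_EJa=\omega b$ and $P_EJb=-\omega a$. Thus $\scal{Ja}{a}=\scal{Jb}{b}=0$. Since $J+J^\top$ is positive semidefinite, $a$ and $b$ lie in its kernel. But $\scal{Ja}{b}\ne0$.
\end{proof}

Case (i), Proposition~\ref{prop:bounded}(i) and Theorem~\ref{thm:iff} give \cite[Theorem~3.5]{BBILS} without the contraction condition. Case (iii) holds if $J+J^\top$ has rank at least $n-1$ at a single solution. It also holds if $J=\left(\begin{smallmatrix}Q&M^\top\\-M&0\end{smallmatrix}\right)$ with $Q$ positive definite, although such a matrix is not paramonotone unless $M=0$.

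\section{Nonergodic asymptotics for the monotone variational inequality problem}

\subsection{Analysis under an error bound}
When the errors in \eqref{eq:key} are summable, the run is quasi-Fej\'er convergent in a rotating frame.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:F}, \ref{as:beta} and~\ref{as:EB} hold. For every bounded run there are $x^*\in\SOL$, a skew-symmetric matrix $A$ and $v\in\ran A$ such that
\begin{equation}\label{eq:main}
x^k-\bigl(x^*+e^{-t_kA}v\bigr)\to0\qquad\text{and}\qquad P_{\SOL}(x^k)\to x^* .
\end{equation}
Moreover:
\begin{listi}
\item if there is no rotation disk, then every bounded run converges to a solution;
\item if there is a rotation disk, then, after finitely many initial stepsizes are deleted, all runs from a nonempty open set of starting points are bounded and have $v\ne0$.
\end{listi}
\end{theorem}
\begin{proof}
Take a ball $B$ centered at $p\in\SOL$ that contains the run, with $K$ and $A$ as in Proposition~\ref{prop:K}. Put $\hat x^k=p+e^{t_kA}(x^k-p)$. For $y\in K$ we have $\|\hat x^k-y\|=\|x^k-\Phi_{t_k}y\|$. Applying \eqref{eq:key} at the point $\Phi_{t_l}y\in K$ gives
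\begin{equation}\label{eq:rot}
\|\hat x^k-y\|^2\le\|\hat x^l-y\|^2+\sum_{j\ge l}e_B(\beta_j)\qquad(k\ge l,\ y\in K),
\end{equation}
and the series converges by Lemma~\ref{lem:key}. Since $\Phi_{t_k}(K)=K$, Lemma~\ref{lem:attract}(ii) gives $\dist(\hat x^k,K)=\dist(x^k,K)\to0$. So $\{\hat x^k\}$ has a cluster point $y\in K$, and \eqref{eq:rot} forces $\hat x^k\to y$. That is, $x^k-\Phi_{t_k}y\to0$. Proposition~\ref{prop:K}(iii) and the nonexpansiveness of $P_{\SOL}$ now give \eqref{eq:main}.

If there is no rotation disk, then $y\in\SOL$ by Proposition~\ref{prop:K}(iv), so $v=0$. If there is one, a tail of the stepsize sequence satisfies the hypothesis of Lemma~\ref{lem:trap}, which gives (ii).
\end{proof}

Even when $v\ne0$, the solution can be read off from the recent iterates, either by an average or by a circumcenter.

\begin{corollary}\label{cor:center}
For a bounded run as in Theorem~\ref{thm:main}, the following hold.
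\begin{listi}
\item $\bar x^{l,k}\to x^*$ as $t_k-t_l\to\infty$, uniformly in $l$.
\item $x^*$ is the circumcenter of the set of cluster points: it lies in their convex hull and is equidistant from them.
\item Let $l_k\to\infty$ and $t_k-t_{l_k}\to\infty$. Then the center $c^k$ of the smallest ball containing $x^{l_k},\dots,x^{k-1}$ converges to $x^*$.
\end{listi}
\end{corollary}
\begin{proof}
The sum $\sum_{j=l}^{k-1}\alpha_je^{-t_jA}v$ differs from $\int_{t_l}^{t_k}e^{-tA}v\,dt$ by at most $\|Av\|\sum_j\beta_j^2$, which is finite by \eqref{eq:sum}. So these sums are bounded, and (i) follows from \eqref{eq:main}. Also $\|x^k-x^*\|\to\|v\|$, which together with (i) gives (ii).

In (iii), the smallest ball has radius at most $\|v\|+o(1)$. By (i), the $\alpha_j$-weighted mean of $\|x^j-c^k\|^2$ over the window equals $\|v\|^2+\|x^*-c^k\|^2+o(1)$. This mean is at most the squared radius, so $c^k\to x^*$.
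\end{proof}

\subsection{The case of sublevel sets of convex functions}

\begin{corollary}\label{cor:sub}
In the sublevel setting, the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:center} hold in the following cases.
\begin{listi}
\item $F$ is monotone on $\re^n$, Slater's condition holds, and $\sum\beta_k^2<\infty$. Here all runs of Algorithm~2 of \cite{BBILS} are bounded. If each $g_i$ is Lipschitz or has a Lipschitz gradient, so are all runs without the inner loop.
\item $F$ is monotone or locally Lipschitz on $\re^n$, the $g_i$ are real-analytic, and $\beta_k=1/(k+1)$. Here $C$ may have empty interior and Lagrange multipliers need not exist.
\end{listi}
\end{corollary}
\begin{proof}
Combine Propositions~\ref{prop:EB} and~\ref{prop:bounded}. Condition \eqref{eq:sum} is square summability when $\gamma=1$, and harmonic stepsizes satisfy it for every $\gamma>0$.
\end{proof}

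The experiments in \cite{BBILS} use intersections of ellipsoids. For these sets the criterion is explicit.

\begin{corollary}\label{cor:ell}
In the sublevel setting, let the $g_i$ be strongly convex with Lipschitz gradients, let Slater's condition hold, and let $F$ be monotone on $\re^n$.
\begin{listi}
\item If $F$ has no zero in $\inte C$, then every run with square-summable stepsizes converges to a solution.
\item Let $F$ be affine with matrix $Q$. Some run with square-summable stepsizes fails to converge to a solution if and only if $F$ has a zero in $\inte C$ and $Q$ has a nonzero purely imaginary eigenvalue.
\item If $F$ has no zero in $C$ and $\beta_k=(k+1)^{-s}$ with $0<s<1$, then the solution $p$ is unique and every run satisfies $\|x^k-p\|^2=O(k^{-s})$.
\end{listi}
\end{corollary}
\begin{proof}
All runs are bounded by Proposition~\ref{prop:bounded}(iv). The midpoint of two distinct points of $C$ is interior to $C$. So the center of any rotation disk is a zero of $F$ in $\inte C$, and (i) follows from Corollary~\ref{cor:sub}.

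(ii) Near the center of a rotation disk the normal cone is trivial, so \eqref{eq:disk} gives
\begin{equation}\label{eq:eig}
Qa=\omega b,\qquad Qb=-\omega a .
\end{equation}
Thus $i\omega$ is an eigenvalue. Conversely, an eigenvalue $i\omega$ with $\omega>0$ gives nonzero $a,b$ satisfying \eqref{eq:eig}. Then $\scal{Qa}{a}=\omega\scal{a}{b}=-\scal{Qb}{b}$, and monotonicity makes all three zero. Hence $(Q+Q^\top)a=0$, and pairing with $b$ gives $\|a\|=\|b\|$. A small disk in these directions about an interior zero of $F$ is a rotation disk. Now apply Theorem~\ref{thm:main}.

(iii) Let $p\in\SOL$. Since $F(p)\ne0$, the multiplier in \eqref{eq:mult} is positive. The left side of \eqref{eq:mult} is then strongly convex, with minimum value $0$ at $p$. So for some $\sigma>0$,
\[
\scal{F(x)}{x-p}\ge\sigma\|x-p\|^2-\lambda g^+(x)\qquad\text{for all }x\in\re^n.
\]
This gives uniqueness. Put $r_k=\|x^k-p\|$. Insert the last inequality and \eqref{eq:gk} in \eqref{eq:basic}, use boundedness of the run, and maximize over $\rho_k$. We obtain $r_{k+1}^2\le(1-\sigma'\beta_k)r_k^2+\kappa\beta_k^2$ with $\sigma'>0$. Since $\beta_k-\beta_{k+1}=o(\beta_k^2)$, induction from a large index gives $r_k^2=O(\beta_k)$.
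\end{proof}

In \cite{BBILS} it is suggested that the circumcenter may stabilize the method on the non-paramonotone problems of its Example~5.3. Corollary~\ref{cor:ell} proves convergence on such problems whenever $F$ has no zero in $\inte C$, and the reason is the strict convexity of the ellipsoids.

\subsection{Sharpness of the stepsize condition}

\begin{proposition}\label{prop:sharp}
Let $0<\gamma<1$. Let $\{\beta_k\}$ be nonincreasing, satisfy Assumption~\ref{as:beta}, and violate \eqref{eq:sum}. Then there is a problem in the sublevel setting with $n=3$, $m=1$, $F$ constant and $C$ compact, such that \eqref{eq:EB} holds with exponent $\gamma$ on every ball and the following is true. For some bounded run without optional steps, neither $\{x^k\}$ nor $\{\bar x^{0,k}\}$ converges.
\end{proposition}
\begin{proof}
\emph{Step 1: the constraint.} Put $q=1/\gamma$ and $\theta_j=2^{-j}$. Given signs $\sigma_j=\pm1$ for $j\ge0$, define
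\[
H(\xi,y)=\sup_{j\ge0}\theta_j^{q-1}\bigl(|y|-\theta_j(3+\sigma_j\xi)\bigr),\qquad
g(\xi,y,\zeta)=\max\{H(\xi,y)+|\zeta|,\ |\xi|-1\}.
\]
The function $g$ is convex and Lipschitz. The terms of the supremum tend to $0$, so $H\ge0$, and $H(\xi,0)=0$ for $|\xi|\le2$.

Let $|\xi|\le2$ and $0<|y|\le1$. The $j$th term is at most $\theta_j^{q-1}|y|$, and it is positive only if $\theta_j<|y|$. The term with $|y|/20<\theta_j\le|y|/10$ is at least $20^{1-q}|y|^q/2$. So the supremum is attained, and
\begin{equation}\label{eq:H}
\kappa_0|y|^q\le H(\xi,y)\le|y|^q,\qquad\kappa_0|y|\le\theta_j\le|y|\quad\text{for every maximizing }j .
\end{equation}
Here and below, the constants $\kappa_i>0$ depend only on $q$. It follows that $C=[-1,1]\times\{0\}\times\{0\}$ and that $\dist(\cdot,C)\le\kappa g^\gamma$ on bounded sets. By \eqref{eq:gh}, this gives \eqref{eq:EB}.

\emph{Step 2: the iteration.} Take $F=(0,-\varepsilon,0)$, $x^0=(0,\delta/2,0)$ and $w^k=z^k$. We choose $\delta\in(0,1)$ small, and then $\varepsilon>0$ small, both depending only on $q$. Write $x^k=(\xi_k,y_k,\zeta_k)$. Then $z^k=(\xi_k,\tilde y_k,\zeta_k)$ with $\tilde y_k=y_k+\varepsilon\beta_k$.

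If $|\xi_k|-1>H+|\zeta_k|$ at $z^k$, the circumcenter step only replaces $\xi_k$ by its sign. Call this a \emph{boundary step}. No two boundary steps are consecutive. In every other step, a \emph{main step}, let $j$ be the least maximizing index. Use the subgradient $u=(-\sigma_j\theta_j^q,\theta_j^{q-1},\pm1)$, whose last entry is the sign of $\zeta_k$, taken as $+1$ if $\zeta_k=0$. Then
\[
x^{k+1}=z^k-\frac{H+|\zeta_k|}{1+\chi}\,u,\qquad
|\zeta_{k+1}|=\frac{\bigl|\chi|\zeta_k|-H\bigr|}{1+\chi},\qquad\text{where }\chi=\theta_j^{2q}+\theta_j^{2q-2}.
\]

We claim that for all $k$
\begin{equation}\label{eq:inv}
|\xi_k|\le2,\qquad0<\tilde y_k\le\delta,\qquad|\zeta_k|\le(2\tilde y_k)^q .
\end{equation}
If \eqref{eq:inv} holds at a main step and $\delta$ is small, then \eqref{eq:H} gives $|\zeta_{k+1}|\le\tilde y_k^{\,q}$ and
\begin{equation}\label{eq:moves}
\kappa_1\tilde y_k^{\,2q-1}\le\tilde y_k-y_{k+1}\le\kappa_2\tilde y_k^{\,2q-1},\qquad
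\kappa_1\tilde y_k^{\,2q}\le\sigma_j(\xi_{k+1}-\xi_k)\le\kappa_2\tilde y_k^{\,2q}.
\end{equation}
For small $\delta$ we get $y_{k+1}\ge\tilde y_k/2$ and $|\xi_{k+1}|\le1+(1+2^q)\delta^q+\kappa_2\delta^{2q}\le2$. So the bounds on $\xi_k$ and $\zeta_k$ and the positivity of $\tilde y_k$ persist; they clearly persist at boundary steps too. Now require $2\varepsilon\le\min\{\delta/2,\kappa_1(\delta/2)^{2q-1}\}$. From a value at most $\delta/2$, the second coordinate rises by at most $2\varepsilon$ before the next main projection. By \eqref{eq:moves}, that projection leaves it at most $\delta/2$. This proves \eqref{eq:inv}. The run is therefore bounded, and $\tilde y_k\to0$ by Lemma~\ref{lem:attract}(i).

\emph{Step 3: the total drift is infinite.} For small $\delta$, the function $f(y)=y-\kappa_2y^{2q-1}$ increases on $[0,\delta]$. In both kinds of step, $\tilde y_{k+1}\ge f(\tilde y_k)+\varepsilon\beta_{k+1}$. Put $b_k=(\varepsilon\beta_k/\kappa_2)^{1/(2q-1)}$. This sequence is nonincreasing, and $\tilde y_0\ge b_0$ for small $\varepsilon$. If $\tilde y_k\ge b_k$, then
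\[
\tilde y_{k+1}\ge f(b_{k+1})+\varepsilon\beta_{k+1}=b_{k+1}.
\]
So $\tilde y_k\ge b_k$ for all $k$. By \eqref{eq:moves}, a main step moves $\xi_k$ in the direction $\sigma_j$ by at least a constant times $\beta_k^{2q/(2q-1)}=\beta_k^{2/(2-\gamma)}$. At least every second step is a main step and $\{\beta_k\}$ is nonincreasing. Hence the lengths of these moves have an infinite sum.

\emph{Step 4: the signs.} Suppose that $\sigma_j=1$ for all large $j$. The maximizing index tends to infinity, because $\tilde y_k\to0$. So all late main steps increase $\xi_k$, and a boundary step can decrease it only to the value $1$. By Step 3, $\xi_k\ge1$ for all large $k$. The first coordinate of $\bar x^{0,k}$ then eventually exceeds $1/2$. The symmetric statement holds if $\sigma_j=-1$ for all large $j$.

By \eqref{eq:H} and $\tilde y_k\ge b_k$, the iterates $x^0,\dots,x^N$ depend only on the finitely many signs with $\theta_j\ge\kappa_0b_N$. We can therefore fix the signs in stages. Set all signs not yet fixed to $+1$, and take a new index $N$ at which the first coordinates of $x^N$ and $\bar x^{0,N}$ exceed $1/2$. Fix the signs with $\theta_j\ge\kappa_0b_N$. Repeat with $-1$ and the threshold $-1/2$, and keep alternating. For the resulting signs, both first coordinates are infinitely often above $1/2$ and infinitely often below $-1/2$.
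\end{proof}

\section{Concluding remarks}

For monotone problems, rotation disks are the only reason why a bounded run of a circumcentered direct method can stay away from the solution set. Under Assumption~\ref{as:EB}, they are also the only reason why it can fail to converge, and even then the run determines a solution as the circumcenter of its cluster points. The convergence proofs use the circumcenter only through Proposition~\ref{prop:T}, so they apply to any feasibility step with those two properties.

We have obtained a rate only for strongly convex constraints. It would be useful to know whether, for semialgebraic data, the absence of rotation disks always implies a polynomial rate for suitable stepsizes.

\end{document}
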